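\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper,margin={2cm,2cm}]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\toP}{\stackrel{\P}{\to}}
\newcommand{\ucp}{\stackrel{\text{\rm u.c.p.}}{\to}}
\numberwithin{equation}{section}

\begin{document}

\title{Limit theorems and critical powers for $p$-variations of SDEs\\ with irregular drift and additive stable noise}
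\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be a strictly $\alpha$-stable L\'evy process. For $p>\alpha/2$ its centred $p$-variation converges to an $\alpha/p$-stable process. We ask when this remains true for $X=Y+L$. Our main result concerns SDEs with $1<\alpha<2$ whose drift is locally bounded and measurable ($\gamma=0$), or is a distribution of regularity $-\gamma$ with $0<\gamma<(\alpha-1)/2$. The stable limit persists if also $p>2-\alpha+2\gamma$, with an explicit additional centring when the noise is skewed and $p\le1$. For symmetric noise this bound is optimal. For locally bounded drifts and all $\alpha\in(0,2)$ we obtain a necessary and sufficient condition, which corrects a statement of Hein, Imkeller and Pavlyukevich. For $1<p\le\alpha$ we replace their Lipschitz assumption on a general perturbation $Y$ by the optimal H\"older condition. For symmetric noise and $\alpha/2<p<\alpha$ we characterise the admissible independent perturbations.
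\end{abstract}

\section{Introduction}

Time series with heavy-tailed increments are often modelled by a stochastic differential equation
\begin{equation}\label{eq:sde}
X_t=x+Y_t+L_t,\qquad Y_t=\int_0^t f(s,X_s)\,ds,
\end{equation}
in which $L$ is an $\alpha$-stable L\'evy process and little is known about the drift $f$. To identify the noise one needs statistics which do not feel the drift. Motivated by ice core records, Hein, Imkeller and Pavlyukevich \cite{HIP} proposed for this purpose the equidistant $p$-variation
\[
V_p^n(X)_t=\sum_{j=1}^{[nt]}|\Delta^n_jX|^p,\qquad \Delta_j^nX=X_{j/n}-X_{(j-1)/n}.
\]
For $p>\alpha/2$ the centred $p$-variation of $L$ has an $\alpha/p$-stable limit. It is proved in \cite{HIP} that for $p>1$ a Lipschitz perturbation $Y$ does not change this limit. It is also stated there, as a corollary, that a locally bounded drift does not change it for any $p>\alpha/2$.

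We determine when the drift can be ignored, and we allow it to be much rougher. The noise is strictly stable throughout. Let $1<\alpha<2$, and let $f$ have spatial regularity $-\gamma$, where $0\le\gamma<(\alpha-1)/2$. For $\gamma>0$ the drift is a distribution, and $Y$ need not have finite variation. We prove the stable limit theorem for
\[
p>\max\{\alpha/2,\;2-\alpha+2\gamma\}.
\]
If $L$ is skewed and $p\le1$, a multiple of $n^{(1-p)/\alpha}Y_t$ has to be included in the centring. For symmetric noise the theorem can fail at every $p$ with $\alpha/2<p\le2-\alpha+2\gamma$. For a locally bounded drift with $Y\not\equiv0$, any $\alpha\in(0,2)$ and $p>\alpha/2$, we find that the conclusion of the corollary in \cite{HIP} holds exactly when $p>1$, or when $L$ is symmetric and $p>2-\alpha$.

The difficulty lies in the small powers. There the differences $|\Delta_j^nX|^p-|\Delta^n_jL|^p$ cannot be added in absolute value, and the drift is too irregular to be frozen on the cells of the partition. We pass to the empirical characteristic function of the increments. The term which is linear in the drift is then removed by a corrector, which uses cancellations between different cells.

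Section \ref{s:main} contains the results and a comparison with earlier work, and Section \ref{s:appl} some consequences. Sections \ref{s:drift} and \ref{s:ecf} provide the estimates from which the main theorem is deduced in Section \ref{s:conv}. Optimality is shown in Section \ref{s:opt}. Perturbations which do not come from an equation are treated in Section \ref{s:sums}.

All convergence statements refer to a fixed interval $[0,T]$. We write $\toD$ for weak convergence in the Skorokhod space and $\ucp$ for uniform convergence in probability. The letter $C$ denotes constants which may change from line to line.

\section{Object of study and main results}\label{s:main}

Let $L$ be a L\'evy process with respect to a filtration $(\cF_t)$ which satisfies the usual conditions, and write $\E_s=\E(\,\cdot\,|\cF_s)$. We assume that
\[
\E e^{\iu vL_t}=e^{-t\psi(v)},\qquad
\psi(v)=c_0^\alpha|v|^\alpha\Big(1-\iu\beta\sgn(v)\tan\frac{\pi\alpha}2\Big),
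\]
with $\alpha\in(0,2)$, $c_0>0$ and $\beta\in[-1,1]$. For $\alpha=1$ we only consider $\beta=0$, that is $\psi(v)=c_0|v|$. Thus $L$ is self-similar. Put
\[
B_n(\alpha,p)=\begin{cases}n^{-p/\alpha}\E|L_1|^p,&\alpha/2<p<\alpha,\\ \E\sin(|L_1|^\alpha/n),&p=\alpha,\\0,&p>\alpha.\end{cases}
\]
We use the following known fact \cite[Theorem 2.1]{HIP}, which is an instance of the invariance principle for i.i.d.\ variables attracted to a stable law. For $p>\alpha/2$,
\begin{equation}\label{eq:pure}
W^n_t:=V_p^n(L)_t-ntB_n(\alpha,p)\toD L'_t,
\end{equation}
where $L'$ is a spectrally positive $\alpha/p$-stable L\'evy process. We call a process $Y$ \emph{$p$-negligible} if
\[
V_p^n(L+Y)_t-ntB_n(\alpha,p)\toD L'_t .
\]
This is the case whenever $D^n:=V_p^n(L+Y)-V_p^n(L)\ucp0$.

Let $\cC^s=B^s_{\infty,\infty}(\bR)$ be the H\"older--Besov space, with norm $\|\cdot\|_s$. We consider two kinds of drift in \eqref{eq:sde}.
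\begin{itemize}
\item The class $\cB_0$ consists of the locally bounded Borel functions on $[0,T]\times\bR$. A solution is any adapted c\`adl\`ag process which satisfies \eqref{eq:sde} on $[0,T]$. Uniqueness is not assumed.
\item For $1<\alpha<2$ and $0<\gamma<(\alpha-1)/2$, the class $\cB_\gamma$ consists of the bounded measurable maps $f:[0,T]\to\cC^{-\gamma}$. Take bounded Borel functions $f_k$ which tend to $f$ as distributions and satisfy $\sup_{k,t}\|f_k(t,\cdot)\|_{-\gamma}<\infty$, and corresponding solutions $x+Y^k+L^k$ driven by copies of $L$. We call $X=x+Y+L$ a solution if $Y$ is continuous and, for some such sequence, the finite-dimensional laws of $(Y^k,L^k)$ converge to those of $(Y,L)$.
\end{itemize}
Solutions of the second kind always exist on a suitable probability space, see Section \ref{s:drift}. For $\beta=0$ and time-independent $f$, the unique strong solution of Athreya, Butkovsky and Mytnik \cite{ABM} is constructed as such a limit, in the same range of $\gamma$.

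The constants in our results come from the formula
\begin{equation}\label{eq:fourier}
|z|^p=c_p\int_0^\infty(1-\cos vz)\frac{dv}{v^{1+p}},\qquad c_p=\frac2\pi\Gamma(1+p)\sin\frac{\pi p}2,\quad 0<p<2 .
\end{equation}
For $1<\alpha<2$ and $0<p\le1$ let
\[
\kappa_p=c_p\int_0^\infty v^{-p}\,\Im e^{-\psi(v)}\,dv,\qquad
\kappa'_p=\frac{c_p}2\int_0^\infty v^{1-p}\,\Re e^{-\psi(v)}\,dv,
\]
and let $\kappa_p=0$ for $p>1$. With $\vartheta=\arctan(\beta\tan\frac{\pi\alpha}2)$, a Gamma integral gives
\[
\kappa_p=\frac{c_p}\alpha\,\Gamma\Big(\frac{1-p}\alpha\Big)\Big(\frac{\cos\vartheta}{c_0^\alpha}\Big)^{(1-p)/\alpha}\sin\frac{(1-p)\vartheta}\alpha\quad(p<1),\qquad \kappa_1=\frac{2\vartheta}{\pi\alpha}.
\]
So for $p\le1$ we have $\kappa_p=0$ if and only if $\beta=0$, and in that case $\kappa'_p>0$. Set
\[
R^n_t=V_p^n(X)_t-V_p^n(L)_t-\kappa_p\,n^{(1-p)/\alpha}\,Y_t .
\]
Our main result is the following.

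\begin{thm}\label{t:main}
Let $1<\alpha<2$ and $0\le\gamma<(\alpha-1)/2$, and let $X$ solve \eqref{eq:sde} with $f\in\cB_\gamma$. If
\[
p>\max\{\alpha/2,\;2-\alpha+2\gamma\},
\]
then $R^n\ucp0$, and hence
\begin{equation}\label{eq:main}
V_p^n(X)_t-ntB_n(\alpha,p)-\kappa_p\,n^{(1-p)/\alpha}\,Y_t\toD L'_t .
\end{equation}
If in addition $p>1$ or $\beta=0$, then $Y$ is $p$-negligible.
\end{thm}

Since $2-\alpha+2\gamma<1$, all powers $p\ge1$ are covered. At the power $2-\alpha+2\gamma$ a term which is quadratic in the drift becomes visible.

\begin{thm}\label{t:sharp}
Let $1<\alpha<2$.
\begin{itemize}
\item[\rm(a)] If $X$ solves \eqref{eq:sde} with $f\in\cB_0$, and $\alpha/2<p\le2-\alpha$, then
\[
n^{(p+\alpha-2)/\alpha}R^n_t\ucp\kappa'_p\int_0^tf(s,X_s)^2\,ds .
\]
\item[\rm(b)] If $\beta=0$ and $0<\gamma<(\alpha-1)/2$, there are a time-independent $f\in\cC^{-\gamma}$ and a solution of \eqref{eq:sde} for which \eqref{eq:main} fails at every $p$ with $\alpha/2<p\le2-\alpha+2\gamma$.
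\end{itemize}
\end{thm}

For locally bounded drifts this leads to a complete answer.

\begin{cor}\label{c:iff}
Let $\alpha\in(0,2)$, with $\beta=0$ if $\alpha=1$. Let $p>\alpha/2$, and let $X$ solve \eqref{eq:sde} with $f\in\cB_0$. Suppose that $\P(Y\not\equiv0)>0$. Then $Y$ is $p$-negligible if and only if
\[
p>1,\qquad\text{or}\qquad\beta=0\ \text{ and }\ p>2-\alpha .
\]
\end{cor}

We next consider general perturbations. In the first theorem, $Y$ may depend on $L$ in any way.

\begin{thm}\label{t:dep}
Let $1<p\le\alpha<2$ and $H=1-(p-1)/\alpha$. Let $\delta^n_1\ge\delta^n_2\ge\dots$ be the numbers $|\Delta^n_jY|$, $j\le[nT]$, in decreasing order. If
\begin{equation}\label{eq:lorentz}
\Lambda_n:=\sum_{k\le[nT]}k^{H-1}\delta_k^n\toP0,
\end{equation}
then $D^n\ucp0$, so that $Y$ is $p$-negligible. Condition \eqref{eq:lorentz} holds if the paths of $Y$ have modulus of continuity $o(h^H)$ as $h\downarrow0$. It also holds if they are continuous and of finite $q$-variation for some $q<1/H$. On the other hand, there is a process with $H$-H\"older paths which is not $p$-negligible.
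\end{thm}

\begin{thm}\label{t:ind}
Let $\alpha\in(0,2)$, $\beta=0$ and $\alpha/2<p<\alpha$. A process $Y$ independent of $L$ is $p$-negligible if and only if
\[
Q_n:=\sum_{j\le[nT]}\min\big\{n^{(2-p)/\alpha}|\Delta_j^nY|^2,\ |\Delta_j^nY|^p\big\}\toP0 .
\]
\end{thm}

Stable limits for variations of stable processes go back to Greenwood \cite{Gr}. Gairing and Imkeller \cite{GI} give rates of convergence for $p>\alpha$. Corcuera, Nualart and Woerner \cite{CNW} treat integrated stable processes in the Gaussian range $p\le\alpha/2$.

The work closest to ours is \cite{HIP}. Its Theorem 2.3 is the Lipschitz case of our Theorem \ref{t:dep}. Its Theorem 2.2 assumes $V_p^n(Y)\ucp0$, which for $p\le1$ forces a c\`adl\`ag process $Y$ to be constant. Hence these theorems yield Corollary 2.1 of \cite{HIP} only for $p>1$. Our Corollary \ref{c:iff} settles the remaining powers for strictly stable noise.

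For L\'evy processes, and so for constant drift, Jacod \cite{Ja} proves convergence of power variations centred by an expectation which depends on the law of $X$. He also shows that a drift dominates jumps of finite variation when $p<1$. Todorov and Tauchen \cite[Remark 3.8]{TT1} state the stable limit with the centring $ntB_n$ for symmetric noise, constant drift, $\alpha>1$ and $\max\{\alpha/2,1/\alpha\}<p<\alpha$. As $1/\alpha>2-\alpha$, Theorem \ref{t:main} enlarges this range when $\alpha<\sqrt2$, even for constant drift. Their central limit theorem for general pure-jump It\^o semimartingales concerns $p<\alpha/2$ and requires the drift coefficient to be an It\^o semimartingale. Well-posedness and heat kernels for distributional drifts are studied in \cite{ABM,CM,Fi}. We know of no earlier stable limit theorem for the power variations of such equations.

Several of our tools are borrowed. The corrector is a variant of the It\^o--Tanaka trick of Zvonkin \cite{Zv} and of Flandoli, Gubinelli and Priola \cite{FGP}. The dyadic argument in Lemma \ref{l:krylov} is that of L\^e's stochastic sewing lemma \cite{Le}. Empirical characteristic functions of rescaled increments were used for pure-jump processes in \cite{TT2}.

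\section{Applications and examples}\label{s:appl}

The estimation procedure of \cite{HIP} rests on the convergence of $V^n_{2\alpha}(X)$ to a $\frac12$-stable subordinator. By Corollary \ref{c:iff}, a non-trivial locally bounded drift is negligible for this statistic exactly when $\alpha>1/2$. This includes the value $\alpha\approx0.7$ found there. The simplest example of a visible drift is a Cauchy process with $f\equiv1$ and $1/2<p<1$. Here
\[
\E D^n_1=n^{1-p}\big(\E|L_1+1|^p-\E|L_1|^p\big)\to\infty .
\]

For symmetric noise with $\alpha\ge4/3$, Theorem \ref{t:main} covers the whole range $p>\alpha/2$ as soon as $\gamma\le3\alpha/4-1$. For $\alpha=1.75$, for instance, the drift may be the derivative of any bounded function which is H\"older continuous of order $11/16$.

The theorems can also be compared in terms of the time regularity of $Y$. Let $\beta=0$ and $1<p<\alpha$. Under arbitrary dependence the critical H\"older exponent is $1-(p-1)/\alpha$. For independent $Y$, Theorem \ref{t:ind} shows that any exponent above the smaller number $(\alpha+2-p)/(2\alpha)$ suffices. A drift in $\cB_\gamma$ gives $Y$ the mean square H\"older exponent $1-\gamma/\alpha$, and the condition $p>2-\alpha+2\gamma$ says precisely that this exponent exceeds $(\alpha+2-p)/(2\alpha)$. In this respect the drift term behaves like a process independent of the noise.

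\section{Estimates for the drift term}\label{s:drift}

From here until the end of Section \ref{ss:lac} we assume $1<\alpha<2$. Given $0<\sigma<(\alpha-1)/2$, we fix $\sigma'\in(\sigma,\alpha-1-\sigma)$ and put
\[
\mu=\frac{1+\sigma'}\alpha,\qquad\nu=\mu+\frac\sigma\alpha<1,\qquad\|F\|=\sup_r\|F(r,\cdot)\|_{-\sigma}.
\]
We use standard properties of the spaces $\cC^s$, see \cite[Chapter 2]{BCD}. The norm $\|\cdot\|_{\sigma'}$ is equivalent to the usual H\"older norm, and
\begin{equation}\label{eq:prod}
\|g_1g_2\|_{-\sigma}\le C\|g_1\|_{-\sigma}\|g_2\|_{\sigma'}.
\end{equation}
The norm $\|g\|_{-\sigma}$ is equivalent to $\sup_{0<t\le1}t^{\sigma/2}\|e^{t\partial^2}g\|_\infty$. Hence for $0<\lambda\le1$ and $\omega>0$,
\begin{equation}\label{eq:scal}
\|g\|_{-\sigma}\le C\|g\|_\infty,\qquad
\|g(\lambda\,\cdot)\|_{-\sigma}\le C\lambda^{-\sigma}\|g\|_{-\sigma},\qquad
\|\cos(\omega\,\cdot)\|_{-\sigma}\le C(1\wedge\omega^{-\sigma}).
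\end{equation}

Let $q_t$ be the density of $L_t$, and let $P_tg(y)=\int q_t(z)g(y+z)\,dz$. The functions $v^ke^{-\psi(v)}$ belong to $H^1(\bR)$, so all derivatives of $q_1$ are integrable, and $\|q_t^{(k)}\|_{L^1}=C_kt^{-k/\alpha}$. By Bernstein's inequality, $P_t$ multiplies the supremum norm of the $j$-th Littlewood--Paley block, $j\ge0$, by at most $C(1\wedge2^{-j}t^{-1/\alpha})$. Summing over the blocks and using $P_t=P_{t/2}P_{t/2}$, we get
\begin{equation}\label{eq:sg1}
\|(P_tg)^{(k)}\|_\infty\le C_k\,t^{-k/\alpha}(t\wedge1)^{-\sigma/\alpha}\|g\|_{-\sigma},\qquad t>0,\ k\ge0 .
\end{equation}
By interpolation, for $t\le1$,
\begin{equation}\label{eq:sg2}
\|(P_tg)'\|_{\sigma'}\le Ct^{-\nu}\|g\|_{-\sigma},\qquad\|(P_tg)'\|_{\sigma'}\le Ct^{-\mu}\|g\|_\infty .
\end{equation}

Now let $b$ be a bounded Borel function and $\tau$ a stopping time, and let $X$ be an adapted process with
\begin{equation}\label{eq:sys}
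X_t=X_0+Y_t+L_t,\qquad Y_t=\int_0^ta_r\,dr,\qquad a_r=b(r,X_r)\bI_{\{r<\tau\}} .
\end{equation}
For bounded Borel $g$ and $s<t$ we have Duhamel's formula
\begin{equation}\label{eq:duh}
\E_sg(X_t)=P_{t-s}g(X_s)+\E_s\int_s^ta_r\,(P_{t-r}g)'(X_r)\,dr .
\end{equation}
For $g\in C_b^\infty$ this is It\^o's formula for $P_{t-r}g(X_r)$. Since $\|q'_{t-r}\|_{L^1}$ is integrable in $r$, the formula is preserved under bounded pointwise limits of $g$. The general case follows by the monotone class theorem.

The first bound in the next lemma is a weak form of known heat kernel estimates \cite{Fi}. We include the short proof, which applies to skewed noise.

\begin{lem}\label{l:krylov}
Let $\tau=\infty$ and $\|b\|\le K$. For $0<t-s\le1$ and bounded Borel functions $g$ and $F$,
\begin{align}
|\E_sg(X_t)|&\le C(t-s)^{-\sigma/\alpha}\|g\|_{-\sigma},\label{eq:k1}\\
\Big\|\int_s^tF(r,X_r)\,dr\Big\|_{L^2(\P)}&\le C(t-s)^{1-\sigma/\alpha}\|F\|.\label{eq:k2}
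\end{align}
The constant depends only on $K$, $\sigma$ and $\psi$.
\end{lem}

\begin{proof}
Let $\delta\le1$, and let $A$ be the best constant in \eqref{eq:k1} for $t-s\le\delta$. It is finite by \eqref{eq:duh} and \eqref{eq:sg1}, because $b$ is bounded and $1+\sigma<\alpha$. By \eqref{eq:prod} and \eqref{eq:sg2},
\[
\|b(r,\cdot)(P_{t-r}g)'\|_{-\sigma}\le CK(t-r)^{-\nu}\|g\|_{-\sigma}.
\]
So the last term in \eqref{eq:duh} is at most $CKA\|g\|_{-\sigma}\int_s^t(r-s)^{-\sigma/\alpha}(t-r)^{-\nu}dr$ in modulus. This gives $A\le C+CKA\delta^{1-\nu}$. Thus $A\le2C$ for a small $\delta$ which depends only on $K$, $\sigma$ and $\psi$. For $t-s>\delta$ we condition on $\cF_{t-\delta}$ first. This proves \eqref{eq:k1}.

For an interval $J$ with left endpoint $l(J)$ let $I_J=\int_JF(r,X_r)\,dr$. By \eqref{eq:k1}, $|\E_{l(J)}I_J|\le C\|F\|\,|J|^{1-\sigma/\alpha}$. Let $I^{(k)}=\sum_J\E_{l(J)}I_J$, where $J$ runs through the $2^k$ equal parts of $[s,t]$. If $J^+$ is the right half of $J$, then
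\[
I^{(k+1)}-I^{(k)}=\sum_J\big(\E_{l(J^+)}I_{J^+}-\E_{l(J)}I_{J^+}\big).
\]
The terms are orthogonal, so the $L^2$-norm of this sum is at most $C\|F\|2^{k/2}(2^{-k}(t-s))^{1-\sigma/\alpha}$. This is summable in $k$, since $\sigma/\alpha<1/2$. Again by orthogonality, $\|I_{[s,t]}-I^{(k)}\|_{L^2}\le2^{1-k/2}\sup|F|\to0$. This proves \eqref{eq:k2}.
\end{proof}

Let $f\in\cB_\gamma$ with $\gamma>0$. Apply \eqref{eq:k2} with $\sigma=\gamma$ and $F=b=f_k$. It shows that the processes $Y^k$ satisfy, uniformly in $k$,
\begin{equation}\label{eq:Yhol}
\E|Y_t-Y_s|^2\le C|t-s|^{2-2\gamma/\alpha}.
\end{equation}
By Kolmogorov's criterion they are tight in $C[0,T]$. Taking for $f_k$ the spatial mollifications of $f$, we obtain the existence of a solution. By Fatou's lemma every solution satisfies \eqref{eq:Yhol}. Since $\frac12-\frac\gamma\alpha>\frac1{2\alpha}$, the paths of $Y$ are H\"older continuous of order $1/(2\alpha)$.

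\section{The empirical characteristic function}\label{s:ecf}

After rescaling, the mesh of the partition is $1$, the time horizon is long and the drift is small. We therefore consider \eqref{eq:sys} on $[0,N]$, where $N\ge1$ is an integer. We assume that for some $\e\in(0,1]$ one of the following holds:
\begin{equation}\label{eq:cases}
\text{(I)}\quad\tau=\infty\ \text{ and }\ \|b\|\le K\e;\qquad\qquad\text{(II)}\quad\sup|b|\le K\e .
\end{equation}
In this section constants depend only on $K$, $\sigma$ and $\psi$. In both cases $\|b\|\le C\e$, and for $r\in(j-1,j]$,
\begin{equation}\label{eq:H}
\big|\E_{j-1}[a_rg(X_r)]\big|\le C\e\,(r-j+1)^{-\sigma/\alpha}\|g\|_{\sigma'},\qquad\|Y_r-Y_{j-1}\|_{L^2}\le C\e .
\end{equation}
In case (II) this is obvious. In case (I) it follows from Lemma \ref{l:krylov} and \eqref{eq:prod}.

Write $\Delta_j=\Delta_j^1$. For $v>0$ put $m(v)=v\wedge1$ and
\[
\zeta_j=e^{\iu v\Delta_jX}-e^{\iu v\Delta_jL}-\iu ve^{-\psi(v)}\Delta_jY,\qquad S_k(v)=\sum_{j\le k}\zeta_j .
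\]
For $0<p<1$, formula \eqref{eq:fourier} gives
\begin{equation}\label{eq:rep}
\sum_{j\le k}\big(|\Delta_jX|^p-|\Delta_jL|^p\big)-\kappa_pY_k=-c_p\int_0^\infty\Re S_k(v)\,\frac{dv}{v^{1+p}} .
\end{equation}
For fixed $v$, a single $\zeta_j$ is of order $\e$. The next proposition shows that the systematic part of their sum is only of order $\e^2$ per step.

\begin{prop}\label{p:key}
There are random variables $\rho_j$, given by \eqref{eq:rho} below, such that
\[
|\rho_j|\le Cm(v)\e^2,\qquad\E\max_{k\le N}\Big|S_k(v)-\sum_{j\le k}\rho_j\Big|\le Cm(v)\sqrt N .
\]
\end{prop}

\subsection{The corrector}

For $s\in[0,1]$ let
\[
w(s,z)=\iu v\big(e^{-(1-s)\psi(v)}e^{\iu vz}-e^{-\psi(v)}\big).
\]
Formula \eqref{eq:duh} with $g(y)=e^{\iu vy}$ yields
\begin{equation}\label{eq:mean}
\E_{j-1}\zeta_j=\E_{j-1}\int_{j-1}^ja_r\,w(r-j+1,X_r-X_{j-1})\,dr .
\end{equation}
The function $w$ has the properties
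\begin{equation}\label{eq:w}
\int q_s(z)w(s,z)\,dz=0,\qquad\|w(s,\cdot)\|_{\sigma'}\le Cv(1+v^{\sigma'})e^{-(1-s)c_0^\alpha v^\alpha}\le Cm(v)(1-s)^{-\mu}.
\end{equation}
For $1\le j\le N$ and $r\in[j-1,j]$ define
\begin{align*}
F_j(r,x,y)&=b(r,y)\,w(r-j+1,y-x),&
U^0_j(r,x,y)&=\int_r^j\big(P_{t-r}F_j(t,x,\cdot)\big)(y)\,dt,\\
g_j(x)&=U_j^0(j-1,x,x),&
u_j&=\sum_{l=0}^{N-j-1}P_lg_{j+1+l},
\end{align*}
and
\[
U_j(r,x,y)=U_j^0(r,x,y)+P_{j-r}u_j(y).
\]
The term $U^0_j$ accounts for the current cell and $u_j$ for all later ones. The functions $U_j$ are bounded and continuous, and for $j<N$
\begin{equation}\label{eq:match}
U_j(j,x,y)=u_j(y)=U_{j+1}(j,y,y).
\end{equation}
They are linear in $b$, and we write $U_j[b]$ when this matters. They have the form $e^{-\iu vx}G_1(r,y)+G_2(r,y)$. This allows us to substitute $x=X_{j-1}$ in \eqref{eq:duh} and \eqref{eq:H}.

\begin{lem}\label{l:corr}
Fix $\eta\in(\alpha-1,\alpha/2)$. For every bounded Borel $b$, all $r\in[j-1,j]$ and $x,y\in\bR$,
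\begin{align}
|U_j(r,x,y)|&\le Cm(v)\|b\|\sqrt N,\label{eq:U1}\\
|U_j(r,x,y)-u_j(x)|&\le Cm(v)\|b\|\,(1+|y-x|^\eta),\label{eq:U2}\\
\|\partial_yU_j(r,x,\cdot)\|_{\sigma'}&\le Cm(v)\|b\|\,(j-r)^{-\mu}\qquad(r<j).\label{eq:U3}
\end{align}
\end{lem}

\begin{proof}
Put $A=m(v)\|b\|$. By \eqref{eq:prod} and \eqref{eq:w}, $\|F_j(t,x,\cdot)\|_{-\sigma}\le CA(j-t)^{-\mu}$. Since $\nu=\mu+\sigma/\alpha<1$, the bounds \eqref{eq:sg1} and \eqref{eq:sg2} give
\begin{align*}
|U_j^0(r,x,y)|&\le CA\int_r^j(t-r)^{-\sigma/\alpha}(j-t)^{-\mu}dt\le CA,\\
\|\partial_yU^0_j(r,x,\cdot)\|_{\sigma'}&\le CA\int_r^j(t-r)^{-\nu}(j-t)^{-\mu}dt\le CA(j-r)^{-\mu}.
\end{align*}
In particular $\|g_j\|_\infty\le CA$.

Write $b_s=b(j-1+s,\cdot)$. By the first property in \eqref{eq:w},
\[
P_lg_j(x)=\int_0^1\!\!\int q_s(z)w(s,z)\big(P_lb_s(x+z)-P_lb_s(x)\big)\,dz\,ds .
\]
As $\int|z|q_s(z)\,dz\le\E|L_1|<\infty$, it follows from \eqref{eq:sg1} and \eqref{eq:w} that
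\begin{equation}\label{eq:gain}
\|(P_lg_j)^{(k)}\|_\infty\le CA\,l^{-(k+1)/\alpha},\qquad l\ge1,\quad k=0,1,2 .
\end{equation}
The case $k=0$ gives $\|u_j\|_\infty\le CAN^{1-1/\alpha}\le CA\sqrt N$, and hence \eqref{eq:U1}.

By the cases $k=0,1$, the $\eta$-H\"older seminorm of $P_lg_j$ is at most $CAl^{-(1+\eta)/\alpha}$, which is summable in $l$. We bound the term $l=0$ by its supremum norm and get $|u_j(y)-u_j(x)|\le CA(1+|y-x|^\eta)$. Since $\E|L_{j-r}|^\eta\le C$, this yields \eqref{eq:U2}.

Finally, the cases $k=1,2$ give $\|(P_{j-r}P_lg_{j+1+l})'\|_{\sigma'}\le CAl^{-2/\alpha}$ for $l\ge1$. This is summable because $\alpha<2$. The term $l=0$ is at most $CA(j-r)^{-\mu}$ by \eqref{eq:sg2}. This proves \eqref{eq:U3}.
\end{proof}

\subsection{Proof of Proposition \ref{p:key}}

Set
\begin{equation}\label{eq:rho}
\rho_j=\E_{j-1}\int_{j-1}^ja_r\,\partial_yU_j(r,X_{j-1},X_r)\,dr .
\end{equation}
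By \eqref{eq:H} and \eqref{eq:U3},
\[
|\rho_j|\le Cm(v)\e^2\int_0^1s^{-\sigma/\alpha}(1-s)^{-\mu}ds\le Cm(v)\e^2.
\]

Let $\Theta_r=U_j(r,X_{j-1},X_r)$ for $r\in[j-1,j]$. By \eqref{eq:match} this is a well defined c\`adl\`ag process on $[0,N]$. Apply \eqref{eq:duh} to $u_j$ and to $F_j(t,x,\cdot)$, integrate over $t\in(r,j]$, and use Fubini's theorem. The result is
\[
\Theta_r=\E_r\Big[\Theta_j+\int_r^j\big(F_j-a_t\,\partial_yU_j\big)(t,X_{j-1},X_t)\,dt\Big].
\]
Hence $\Theta_r+\int_{j-1}^r(F_j-a_t\partial_yU_j)(t,X_{j-1},X_t)\,dt$ is a martingale on $[j-1,j]$. We stop it at $\tau\vee(j-1)$. Since $F_j(t,X_{j-1},X_t)\bI_{\{t<\tau\}}$ is the integrand in \eqref{eq:mean}, we obtain
\[
\E_{j-1}\zeta_j=\rho_j+\Theta_{(j-1)\wedge\tau}-\E_{j-1}\Theta_{j\wedge\tau}.
\]
Summation gives
\[
S_k(v)-\sum_{j\le k}\rho_j=\sum_{j\le k}(\zeta_j-\E_{j-1}\zeta_j)+\sum_{j\le k}(\Theta_{j\wedge\tau}-\E_{j-1}\Theta_{j\wedge\tau})+\Theta_0-\Theta_{k\wedge\tau}.
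\]
The last two terms are bounded by $Cm(v)\sqrt N$, by \eqref{eq:U1}. The two sums are martingales. By Doob's inequality it is enough to bound their increments in $L^2$ by $Cm(v)$.

For the first sum this follows from \eqref{eq:H} and the inequality $|\zeta_j|\le2\wedge(v|\Delta_jY|)+Cm(v)|\Delta_jY|$. The increment of the second sum vanishes on $\{\tau\le j-1\}$. On $\{\tau>j-1\}$ we have $Y_{j\wedge\tau}-Y_{j-1}=\Delta_jY$, and \eqref{eq:U2} gives
\[
|\Theta_{j\wedge\tau}-u_j(X_{j-1})|\le Cm(v)\Big(1+|\Delta_jY|^\eta+\sup_{j-1\le r\le j}|L_r-L_{j-1}|^\eta\Big).
\]
The bracket is bounded in $L^2$ because $2\eta<\alpha$. As $u_j(X_{j-1})$ is $\cF_{j-1}$-measurable, the required bound follows.\hfill$\blacksquare$

\section{Convergence for solutions of the SDE}\label{s:conv}

In this section we prove Theorem \ref{t:main}.

\subsection{Localisation and rescaling}\label{ss:resc}

If $\gamma=0$, let $\tau=\inf\{t:|X_t|>M\}$. We replace $f$ by $f\bI_{[0,T]\times[-M,M]}$, and $X$ by $x+Y_{\cdot\wedge\tau}+L$. The new process has the form \eqref{eq:sys}. It agrees with the old one outside the event $\{\tau\le T\}$, whose probability tends to $0$ as $M\to\infty$. So it suffices to treat the new process. Its drift term is Lipschitz and satisfies \eqref{eq:Yhol}. Any admissible $\sigma$ may be used in this case.

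If $\gamma>0$, we take $\sigma=\gamma$, and at first we replace $f$ by one of the approximating drifts.

The process $n^{1/\alpha}X_{r/n}$, $r\le N=[nT]$, satisfies \eqref{eq:sys} with the noise $n^{1/\alpha}L_{r/n}$, the stopping time $n\tau$ and the drift
\[
b(r,y)=n^{1/\alpha-1}f(r/n,n^{-1/\alpha}y).
\]
By \eqref{eq:scal}, assumption \eqref{eq:cases} holds with
\[
\e=n^{(1+\gamma-\alpha)/\alpha},
\]
and $K$ depends neither on $n$ nor on the approximation. Let $S_k(v)$ refer to the rescaled process. Proposition \ref{p:key} gives, for $\delta>0$,
\begin{equation}\label{eq:S}
\E\max_{|k-l|\le n\delta+1}|S_k(v)-S_l(v)|\le Cm(v)\Big(\sqrt n+\big(\delta+\tfrac1n\big)\,n^{(2-\alpha+2\gamma)/\alpha}\Big),
\end{equation}
where $0\le k,l\le N$. The maximum is a continuous function of finitely many values of $(Y,L)$. By Fatou's lemma, \eqref{eq:S} therefore holds for every solution with $f\in\cB_\gamma$, $\gamma>0$, as well.

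\subsection{Equivalence for $p<1$}

Let $\alpha/2<p<1$ and $\bar R^n_t=R^n_{[nt]/n}$. The paths of $Y$ are H\"older continuous of order $1/(2\alpha)$, and $1-p<1/2$. Hence
\begin{equation}\label{eq:bar}
\sup_{t\le T}|R^n_t-\bar R_t^n|=|\kappa_p|\,n^{(1-p)/\alpha}\sup_{t\le T}|Y_t-Y_{[nt]/n}|\to0\quad\text{a.s.}
\end{equation}
The variable $\bar R^n_{k/n}$ is $n^{-p/\alpha}$ times the expression \eqref{eq:rep}, and $\int_0^\infty m(v)v^{-1-p}dv<\infty$. So \eqref{eq:S} yields
\begin{equation}\label{eq:rate}
\E\sup_{|t-s|\le\delta}|\bar R_t^n-\bar R^n_s|\le Cn^{1/2-p/\alpha}+C\big(\delta+\tfrac1n\big)\,n^{(2-\alpha+2\gamma-p)/\alpha}.
\end{equation}
If $p>2-\alpha+2\gamma$, we take $\delta=T$ and obtain $R^n\ucp0$.

\subsection{Equivalence for $p\ge1$}

By \eqref{eq:Yhol}, $\E V_2^n(Y)_T\le Cn^{2\gamma/\alpha-1}\to0$. For $p\ge2$, Minkowski's inequality gives
\[
\sup_{t\le T}\big|V_p^n(X)_t^{1/p}-V_p^n(L)_t^{1/p}\big|\le V_p^n(Y)_T^{1/p}\le V_2^n(Y)_T^{1/2}\toP0 .
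\]
Since $V_p^n(L)_T$ is tight, $R^n=D^n\ucp0$.

Let $1\le p<2$, and put $\varphi(z)=c_p\int_0^1(1-\cos vz)v^{-1-p}dv$. With $v_n=n^{-1/\alpha}$, formula \eqref{eq:fourier} gives
\begin{align*}
D^n_{k/n}={}&\sum_{j\le k}\big(\varphi(\Delta^n_jX)-\varphi(\Delta_j^nL)\big)-c_p\,n^{-p/\alpha}\int_{v_n}^\infty\Re S_k(v)\frac{dv}{v^{1+p}}\\
&+n^{(1-p)/\alpha}\,Y_{k/n}\;c_p\int_{v_n}^\infty v^{-p}\,\Im e^{-\psi(v)}dv .
\end{align*}
As $|\varphi'(z)|\le C|z|$, the first term is bounded by
\[
C\sqrt{V_2^n(Y)_T\,V_2^n(L)_T}+CV_2^n(Y)_T\toP0 .
\]
For $n\ge2$ we have $\int_{v_n}^\infty m(v)v^{-1-p}dv\le Cn^{(p-1)/\alpha}\log n$. By \eqref{eq:S}, the expected maximal modulus of the second term is at most
\[
C\big(n^{1/2-1/\alpha}+n^{(1-\alpha+2\gamma)/\alpha}\big)\log n\to0 .
\]
The integral in the third term has a finite limit, because $\Im e^{-\psi(v)}=O(v^\alpha)$ as $v\downarrow0$. So this term tends uniformly to $0$ if $p>1$, and to $\kappa_1Y$ if $p=1$. Thus $R^n\ucp0$ in all cases, and \eqref{eq:main} follows from \eqref{eq:pure}. Theorem \ref{t:main} is proved.

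\section{Optimality}\label{s:opt}

Negligibility is a statement about laws, so we first relate it to $D^n$. The following lemma holds for all $\alpha\in(0,2)$ and $p>\alpha/2$. Recall that a sequence of processes is C-tight if it is tight and all its limit points are continuous.

\begin{lem}\label{l:rigid}
If $Y$ is $p$-negligible, then $\sup_{t\le T}|D^n_t|$ is tight. If moreover $(D^n)$ is C-tight, then $D^n\ucp0$.
\end{lem}

\begin{proof}
Both $W^n$ and $W^n+D^n$ converge in law, which gives the first claim. For the second, let $(W,D)$ be a limit point of $(W^n,D^n)$. Since $D$ is continuous, $W$ and $W+D$ both have the law of $L'$, and they have the same jumps. The process $L'$ has no Gaussian part. By the L\'evy--It\^o decomposition it is a.s.\ a fixed measurable function of its jumps. Hence $D=0$.
\end{proof}

\subsection{The quadratic term}

Consider a sequence of systems as in Section \ref{s:ecf}, with $K$ and $\sigma$ fixed. We suppress its index.

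\begin{lem}\label{l:second}
Let $\e\to0$ and $\e^2\sqrt N\to\infty$. Let $b=\e(h+h^*)$, where $|h|\le K$, $\|h^*\|\to0$, and $h^*=0$ unless $\tau\equiv\infty$. Put $\Xi_r=h(r,X_r)^2\bI_{\{r<\tau\}}$. Assume the following.
\begin{itemize}
\item[\rm(A)] For all $t\ge0$ and $z\in\bR$, $\ \mathcal A(t,z):=N^{-1}\E\int_0^N|h(r+t,X_r+z)-h(r,X_r)|\,dr\to0$.
\item[\rm(B)] There are $\cF_{j-1}$-measurable $\Xi^j\in[0,K^2]$ with $N^{-1}\sum_{j\le N}\E\int_{j-1}^j|\Xi_r-\Xi^j|\,dr\to0$.
\end{itemize}
Then for $0<p<1$,
\[
\E\max_{k\le N}\Big|\sum_{j\le k}\big(|\Delta_jX|^p-|\Delta_jL|^p\big)-\kappa_pY_k-\kappa_p'\,\e^2\int_0^k\Xi_r\,dr\Big|=o(N\e^2).
\]
\end{lem}

\begin{proof}
We show that for each fixed $v>0$,
\begin{equation}\label{eq:goal}
\sum_{j\le N}\E\Big|\e^{-2}\rho_j+\frac{v^2}2e^{-\psi(v)}\int_{j-1}^j\Xi_r\,dr\Big|=o(N).
\end{equation}
By Proposition \ref{p:key}, the quantity
\[
\frac1{N\e^2}\,\E\max_{k\le N}\Big|S_k(v)+\frac{v^2}2e^{-\psi(v)}\e^2\int_0^k\Xi_r\,dr\Big|
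\]
then tends to $0$ and is bounded by $Cm(v)$. The lemma follows from \eqref{eq:rep} by dominated convergence. Below, constants may depend on $v$, and we write $r=j-1+s$.

Step 1. The expression \eqref{eq:rho} contains $b$ twice, in $a$ and in $U_j$. By \eqref{eq:U3}, \eqref{eq:H}, \eqref{eq:prod} and \eqref{eq:k1}, the terms with $h^*$ are $O(\e^2\|h^*\|)$. Thus, uniformly in $j$,
\[
\e^{-2}\rho_j=\E_{j-1}\int_{j-1}^jh(r,X_r)\bI_{\{r<\tau\}}\,\partial_yU_j[h](r,X_{j-1},X_r)\,dr+o(1).
\]

Step 2. For the constant function $1$, all $g_j$ vanish by \eqref{eq:w}. Since $P_{s'-s}w(s',\cdot)=w(s,\cdot)$ for $s'\ge s$, we have $U_j[1](r,x,y)=(1-s)w(s,y-x)$. Hence
\[
\partial_yU_j[1](r,x,y)=\chi(s,y-x),\qquad\chi(s,z):=-v^2(1-s)e^{-(1-s)\psi(v)}e^{\iu vz}.
\]
For any bounded Borel $g$, the definition of $U_j$ gives
\[
|\partial_yU_j[g](r,x,y)|\le\int_0^\infty\!\!\int\Phi(s,t,z)\,|g(r+t,y+z)|\,dz\,dt,
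\]
where
\[
\Phi(s,t,z)=\begin{cases}2v|q_t'(z)|,&t\le1-s,\\[2pt]
\big|q'_{l+1-s}*\big(q_{s'}w(s',\cdot)\big)\big|(z),&t=l+1-s+s',\quad l=0,1,\dots,\quad0<s'\le1 .\end{cases}
\]
In the first case $\int\Phi\,dz\le Ct^{-1/\alpha}$. For $l=0$ this integral is at most $C(1-s)^{-1/\alpha}$. For $l\ge1$, the first property in \eqref{eq:w} bounds it by $C\|q''_{l+1-s}\|_{L^1}\le Cl^{-2/\alpha}$. So $\Phi$ is integrable on $[0,1]\times\bR_+\times\bR$, and it is the same for all systems in the sequence.

Apply the last inequality to $g=h-h(r,y)$, with $(r,y)$ frozen. For every $M>0$ we obtain
\begin{multline*}
\frac1N\sum_{j\le N}\E\int_{j-1}^j\big|\partial_yU_j[h](r,X_{j-1},X_r)-h(r,X_r)\chi(s,X_r-X_{j-1})\big|\,dr\\
\le M\int_0^M\!\!\int_{-M}^M\mathcal A(t,z)\,dz\,dt+2K\big\|(\Phi-M\bI_{\{t\le M,\,|z|\le M\}})^+\big\|_{L^1}.
\end{multline*}
The first term tends to $0$ by (A), and the second is small for large $M$. So in \eqref{eq:goal} we may replace $\e^{-2}\rho_j$ by $\E_{j-1}\int_{j-1}^j\Xi_r\,\chi(s,X_r-X_{j-1})\,dr$.

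Step 3. The function $\chi$ is bounded and Lipschitz in $z$. By (B) and \eqref{eq:H} we may further replace $\Xi_r$ by $\Xi^j$, and $X_r-X_{j-1}$ by $L_r-L_{j-1}$. What remains is
\[
\Xi^j\int_0^1\E\chi(s,L_s)\,ds=-\frac{v^2}2e^{-\psi(v)}\,\Xi^j .
\]
Another use of (B) gives \eqref{eq:goal}.
\end{proof}

\subsection{Locally bounded drifts}

We prove Theorem \ref{t:sharp}(a). Localise and rescale as in Section \ref{ss:resc}, and take
\[
\e=n^{1/\alpha-1},\qquad h(r,y)=f(r/n,n^{-1/\alpha}y),\qquad h^*=0.
\]
The assumption $\alpha/2<p\le2-\alpha$ forces $\alpha<4/3$, so $\e^2\sqrt N\to\infty$.

By \eqref{eq:duh} applied to indicators of Lebesgue null sets, the law of $X_r$ is absolutely continuous for $r>0$. Hence so is the finite measure $\P(X_r\in dy)\,dr$ on $[0,T]\times\bR$. The localised $f$ is bounded and has compact support, so small translates of it converge to it in Lebesgue measure. Therefore
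\[
\E\int_0^T\big|f(r+t/n,X_r+n^{-1/\alpha}z)-f(r,X_r)\big|\,dr\to0,
\]
which gives (A).

Let $\Xi^1=0$, and let $\Xi^j$ be the average of $\Xi$ over $[j-2,j-1]$ for $j\ge2$. Apply the continuity of translations in $L^1$ to each path of the bounded process $f(r,X_r)^2\bI_{\{r<\tau\}}$. Together with dominated convergence this gives (B).

We now multiply the conclusion of Lemma \ref{l:second} by $n^{-p/\alpha}$. Since $n^{1-p/\alpha}\e^2=n^{(2-\alpha-p)/\alpha}\ge1$, the assertion follows from \eqref{eq:bar}.

\subsection{A lacunary drift}\label{ss:lac}

We prove Theorem \ref{t:sharp}(b). Here $\kappa_p=0$, so $R^n=\bar R^n=D^n$. Let $\lambda_k=2^{2^k}$ and
\[
f(y)=\sum_{k\ge1}\lambda_k^\gamma\cos(\lambda_ky).
\]
The partial sums $f_J$ are bounded in $\cC^{-\gamma}$, because $\sum_k(t\lambda_k^2)^{\gamma/2}e^{-t\lambda_k^2}$ is bounded in $t$. Let $X^J$ be the solution with drift $f_J$, and let $X$ be a limit along a subsequence, as in Section \ref{s:drift}.

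Fix $p\in(\alpha/2,2-\alpha+2\gamma]$ and $\sigma\in(\gamma,(\alpha-1)/2)$. Let $\bar\omega_k\to0$ be any sequence with $1/\log\lambda_k\le\bar\omega_k\le1$. Put
\[
n_k=\big\lceil(\lambda_k/\bar\omega_k)^\alpha\big\rceil,\qquad\omega_k=\lambda_kn_k^{-1/\alpha}\sim\bar\omega_k,\qquad\e=n_k^{1/\alpha-1}\lambda_k^\gamma,
\]
and
\[
d_k=n_k^{1-p/\alpha}\e^2=n_k^{(2-\alpha+2\gamma-p)/\alpha}\,\omega_k^{2\gamma}.
\]
Then $\e\to0$ and $\e^2\sqrt{n_k}=d_kn_k^{p/\alpha-1/2}\to\infty$. We claim that
\begin{equation}\label{eq:lac}
D_T^{n_k}/d_k\toP\kappa'_pT/2>0 .
\end{equation}

Choose any $J=J_k\ge k$ and rescale $X^J$ with $n=n_k$. The rescaled drift is $\e(h+h^*)$ with $h(y)=\cos(\omega_ky)$. By \eqref{eq:scal},
\[
\|h^*\|\le C\sum_{l<k}\Big(\frac{\lambda_l}{\lambda_k}\Big)^\gamma+C\omega_k^{-\sigma}\sum_{l>k}\Big(\frac{\lambda_l}{\lambda_k}\Big)^{\gamma-\sigma}\le C\big(\lambda_k^{-\gamma/2}+\omega_k^{-\sigma}\lambda_k^{\gamma-\sigma}\big)\to0 .
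\]
In particular we are in case (I) of \eqref{eq:cases}. The Lipschitz constant of $h$ is $\omega_k\to0$. So (A) holds, and by \eqref{eq:H} condition (B) holds with $\Xi^j=\Xi_{j-1}$. By Lemma \ref{l:second}, the variable $D_T^{n_k}$ formed from $X^J$ satisfies
\[
\E\Big|D_T^{n_k}/d_k-\kappa'_p\int_0^T\cos^2(\lambda_kX^J_r)\,dr\Big|\to0 .
\]
By \eqref{eq:k2}, used with $\gamma$ in place of $\sigma$, the $L^2$-norm of $\int_0^T\cos(2\lambda_kX_r^J)\,dr$ is at most $C\lambda_k^{-\gamma}$. Hence $\E|D_T^{n_k}/d_k-\kappa_p'T/2|\to0$. As $J_k$ was arbitrary, this holds uniformly in $J\ge k$. Fatou's lemma now gives \eqref{eq:lac} for $X$.

If $p<2-\alpha+2\gamma$, then $d_k\to\infty$, and $Y$ is not $p$-negligible by Lemma \ref{l:rigid}.

Let $p=2-\alpha+2\gamma$, and suppose that $Y$ is $p$-negligible. By \eqref{eq:rate} the sequence $(D^n)$ is C-tight, so $D^n_T\toP0$ by Lemma \ref{l:rigid}. Then there are numbers $1\ge\delta_n\downarrow0$ with $D_T^n/\delta_n\toP0$. Choose $\bar\omega_k\to0$ so slowly that $\bar\omega_k^{2\gamma}\ge\delta_{\lceil\lambda_k^\alpha\rceil}$. Then $d_k\sim\bar\omega_k^{2\gamma}\ge\delta_{n_k}$, and so $D^{n_k}_T/d_k\toP0$. This contradicts \eqref{eq:lac}, and Theorem \ref{t:sharp} is proved.

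\subsection{Proof of Corollary \ref{c:iff}}

For $\alpha>1$, sufficiency is part of Theorem \ref{t:main}. For $\alpha\le1$ the condition reduces to $p>1$. The paths of $Y$ are Lipschitz, so $V_p^n(Y)_T\to0$. As $V_p^n(L)_T$ is tight, Minkowski's inequality gives $D^n\ucp0$.

Suppose now that the condition fails. By Lemma \ref{l:rigid} it is enough to find $\theta\ge0$ and a continuous process $A$ such that
\[
n^{-\theta}D^n\ucp A,\qquad\P(A\not\equiv0)>0 .
\]
If $\alpha>1$, $\beta=0$ and $p\le2-\alpha$, Theorem \ref{t:sharp}(a) provides them. If $\alpha>1$, $\beta\ne0$ and $p\le1$, we take $\theta=(1-p)/\alpha$ and $A=\kappa_pY$. The convergence follows from Theorem \ref{t:main} for $p=1$, and from \eqref{eq:bar} and \eqref{eq:rate} with $\gamma=0$ for $p<1$.

There remains the case $\alpha\le1$, $p\le1$. Put $a_r=f(r,X_r)$. Let $G(y)=|y|^p$ if $\alpha<1$, and $G(y)=\E(|L_1+y|^p-|L_1|^p)$ if $\alpha=1$. Then $G(y)>0$ for $y\neq0$. Indeed, for $p<1=\alpha$ this is seen from \eqref{eq:G} below, and for $p=\alpha=1$ symmetry gives $G(y)=\E(|y|-|L_1|)^+$. Let $\bar a_j$ be the average of $a$ over the $j$-th cell, and let $\xi_j=n\Delta^n_jL$, which has the law of $n^{1-1/\alpha}L_1$. We claim that
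\[
n^{p-1}D^n_t=\frac1n\sum_{j\le[nt]}\big(|\xi_j+\bar a_j|^p-|\xi_j|^p\big)\ucp\int_0^tG(a_r)\,dr .
\]
If $a$ is replaced by a deterministic step function, the summands are bounded and independent, and the convergence is the law of large numbers. If $a$ is replaced by any $a'$, then the sum and the integral each change by at most $T^{1-p}\|a-a'\|^p_{L^1[0,T]}$. This follows from the subadditivity of $|\cdot|^p$ and H\"older's inequality. Since $L^1[0,T]$ is separable, for each $\delta>0$ there are finitely many deterministic step functions such that, with probability at least $1-\delta$, the path of $a$ is within distance $\delta$ of one of them. This proves the claim and the corollary.

\section{General sums of processes}\label{s:sums}

In this section $N=[nT]$ and $\xi_j=n^{1/\alpha}\Delta_j^nL$. The $\xi_j$ are independent copies of $L_1$.

\subsection{Equivalence under arbitrary dependence}

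We prove Theorem \ref{t:dep}. Let $\ell_1\ge\ell_2\ge\dots$ be the numbers $|\Delta_j^nL|$, $j\le N$, in decreasing order, and let $Z_n=\max_kk^{1/\alpha}\ell_k$. Since $\P(|L_1|>y)\le Cy^{-\alpha}$,
\[
\P(\ell_k>Mk^{-1/\alpha})\le\binom Nk\Big(\frac{Ck}{nM^\alpha}\Big)^k\le\Big(\frac{eCT}{M^\alpha}\Big)^k .
\]
Summing over $k$ shows that $Z_n$ is tight.

By monotonicity $k^H\delta_k^n\le\Lambda_n$. Since $p\le\alpha$ we have $H\ge1/\alpha$, and so $\delta^n_k\le\Lambda_nk^{-1/\alpha}$. For $1<p\le2$,
\[
\big||x+y|^p-|x|^p\big|\le p|y|\big(|x|^{p-1}+|y|^{p-1}\big).
\]
The rearrangement inequality now gives
\[
\sup_{t\le T}|D^n_t|\le p\sum_k\delta_k^n\big(\ell_k^{p-1}+(\delta^n_k)^{p-1}\big)\le p\big(Z_n^{p-1}+\Lambda_n^{p-1}\big)\Lambda_n\toP0 .
\]
If the modulus of continuity is $o(h^H)$, then $\Lambda_n\le\delta_1^nN^H/H\to0$. If a path is continuous and has finite $q$-variation, then $\delta_1^n\to0$ and $\delta_k^n\le Ck^{-1/q}$, with $C$ depending on the path. For $q<1/H$, dominated convergence gives $\Lambda_n\to0$.

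For the counterexample let $n_k=2^{k^2}$. Let $Y^{(k)}$ be linear between the points $j/n_k$, with
\[
Y^{(k)}_{2j/n_k}=0,\qquad Y^{(k)}_{(2j-1)/n_k}=n_k^{-H}\sgn\big(\Delta^{n_k}_{2j-1}L-\Delta_{2j}^{n_k}L\big),
\]
and let $Y=\sum_{k\ge1}Y^{(k)}$. As $0<H<1$,
\[
|Y_t-Y_s|\le\sum_k\min\{n_k^{1-H}|t-s|,\,2n_k^{-H}\}\le C|t-s|^H.
\]
Take $n=n_k$. The terms $Y^{(l)}$ with $l>k$ vanish on the grid. The sum of those with $l<k$ has Lipschitz constant $o(n^{1-H})$. Thus $\Delta_j^nY=\Delta^n_jY^{(k)}+o(n^{-H})$, uniformly in $j$.

Let $\phi(x)=p\sgn(x)|x|^{p-1}$, which is increasing. By convexity, the identity $H+(p-1)/\alpha=1$ and the law of large numbers,
\[
D^n_T\ge\sum_{j\le N}\phi(\Delta^n_jL)\Delta_j^nY=\frac1n\sum_{j\le N/2}|\phi(\xi_{2j-1})-\phi(\xi_{2j})|+o_\P(1)\toP\frac T2\,\E|\phi(\xi_1)-\phi(\xi_2)|>0 .
\]
Hence $W^n_T$ and $W_T^n+D_T^n$ cannot have the same limit law, and $Y$ is not $p$-negligible.

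\subsection{Equivalence under independence}

We prove Theorem \ref{t:ind}. For $\beta=0$ and $p<\alpha$, formula \eqref{eq:fourier} gives
\begin{equation}\label{eq:G}
G(y):=\E\big(|L_1+y|^p-|L_1|^p\big)=c_p\int_0^\infty(1-\cos vy)\,e^{-\psi(v)}\frac{dv}{v^{1+p}} .
\end{equation}
This function is continuous, and positive for $y\ne0$. The ratio $G(y)/y^2$ has a finite positive limit at $0$, and $G(y)/|y|^p\to1$ at infinity. So $G(y)$ lies between two positive multiples of $y^2\wedge|y|^p$.

Put $y_j=n^{1/\alpha}\Delta_j^nY$ and $A_t^n=n^{-p/\alpha}\sum_{j\le[nt]}G(y_j)$. We have $\sum_{j\le N}y_j^2\wedge|y_j|^p=n^{p/\alpha}Q_n$. Therefore $A^n$ is non-decreasing and $C^{-1}Q_n\le A^n_T\le CQ_n$. Again by \eqref{eq:fourier},
\[
D_t^n-A_t^n=-c_p\,n^{-p/\alpha}\int_0^\infty\Re\sum_{j\le[nt]}(e^{\iu vy_j}-1)\big(e^{\iu v\xi_j}-e^{-\psi(v)}\big)\frac{dv}{v^{1+p}} .
\]
Given $Y$, the summands are independent and centred, with variances $|e^{\iu vy_j}-1|^2(1-e^{-2\psi(v)})$. These are at most $4$, and for $v\le1$ they are at most $Cv^{p+\alpha}(y_j^2\wedge|y_j|^p)$. We apply Doob's inequality and integrate over $v$, using $p<\alpha$:
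\[
\E\Big(\sup_{t\le T}|D_t^n-A_t^n|\ \Big|\ Y\Big)\le C\big(n^{1/2-p/\alpha}+n^{-p/(2\alpha)}Q_n^{1/2}\big).
\]
Consequently
\begin{equation}\label{eq:DA}
\frac{\sup_{t\le T}|D^n_t-A^n_t|}{1+Q_n}\toP0 .
\end{equation}
If $Q_n\toP0$, this gives $D^n\ucp0$.

Conversely, let $Y$ be $p$-negligible. Then $D_T^n$ is tight. By \eqref{eq:DA} and the bound $A_T^n\ge C^{-1}Q_n$, so is $Q_n$. Hence $D^n_T-A^n_T\toP0$, and both $W_T^n$ and $W^n_T+A_T^n$ converge in law to $L'_T$. It follows that
\[
\E\big[\arctan(W_T^n+A_T^n)-\arctan W_T^n\big]\to0 .
\]
As $A^n_T\ge0$ and $W_T^n$ is tight, we conclude that $A_T^n\toP0$, and so $Q_n\toP0$. Theorem \ref{t:ind} is proved.

\begin{thebibliography}{99}

\bibitem{ABM} S.~Athreya, O.~Butkovsky and L.~Mytnik. Strong existence and uniqueness for stable stochastic differential equations with distributional drift. \emph{Ann. Probab.} 48 (2020), 178--210.

\bibitem{BCD} H.~Bahouri, J.-Y.~Chemin and R.~Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

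\bibitem{CM} P.-E.~Chaudru de Raynal and S.~Menozzi. On multidimensional stable-driven stochastic differential equations with Besov drift. \emph{Electron. J. Probab.} 27 (2022). arXiv:1907.12263.

\bibitem{CNW} J.~M.~Corcuera, D.~Nualart and J.~H.~C.~Woerner. A functional central limit theorem for the realized power variation of integrated stable processes. \emph{Stoch. Anal. Appl.} 25 (2007), 169--186.

\bibitem{Fi} M.~Fitoussi. Heat kernel estimates for stable-driven SDEs with distributional drift. \emph{Potential Anal.} 61 (2024).

\bibitem{FGP} F.~Flandoli, M.~Gubinelli and E.~Priola. Well-posedness of the transport equation by stochastic perturbation. \emph{Invent. Math.} 180 (2010), 1--53.

\bibitem{GI} J.~M.~Gairing and P.~Imkeller. Stable CLTs and rates for power variation of $\alpha$-stable L\'evy processes. \emph{Methodol. Comput. Appl. Probab.} 17 (2015), 73--90.

\bibitem{Gr} P.~E.~Greenwood. The variation of a stable path is stable. \emph{Z. Wahrsch. Verw. Gebiete} 14 (1969), 140--148.

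\bibitem{HIP} C.~Hein, P.~Imkeller and I.~Pavlyukevich. Limit theorems for $p$-variations of solutions of SDEs driven by additive non-Gaussian stable L\'evy noise. arXiv:0811.3769, 2008.

\bibitem{Ja} J.~Jacod. Asymptotic properties of power variations of L\'evy processes. \emph{ESAIM Probab. Stat.} 11 (2007), 173--196.

\bibitem{Le} K.~L\^e. A stochastic sewing lemma and applications. \emph{Electron. J. Probab.} 25 (2020).

\bibitem{TT1} V.~Todorov and G.~Tauchen. Limit theorems for power variations of pure-jump processes with application to activity estimation. \emph{Ann. Appl. Probab.} 21 (2011), 546--588.

\bibitem{TT2} V.~Todorov and G.~Tauchen. Realized Laplace transforms for pure-jump semimartingales. \emph{Ann. Statist.} 40 (2012), 1233--1262.

\bibitem{Zv} A.~K.~Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR Sb.} 22 (1974), 129--149.

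\end{thebibliography}

\end{document}
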